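# Fundamental limit of linear mode sorting in incoherent imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear mode sorter followed by photon counting can attain the quantum Fisher information (QFI) for any one parameter of a weak incoherent scene. Kerviche, Guha and Ashok asked whether this holds for every incoherent imaging problem. We answer the question for problems with many parameters, in two dimensions and in the weak-light (Poisson) model.

Suppose the pupil's intensity transmission is even and has convex superlevel sets, as for circular, rectangular and Gaussian pupils. We construct one fixed receiver whose Fisher information matrix is at least $c/\kappa$ times the QFI matrix, with $c$ universal. This holds for any number of parameters and for every scene of contrast at most $\kappa$ over a uniform background. For an arbitrary convex hard aperture and a uniform scene, we determine the best such fraction up to universal constants. It is set by the ratio of the radii of curvature at opposite points of the rim, and it is zero for a triangle. Some restriction on the scene is necessary: for every pupil with finite moments, there are scenes of $m^2$ point sources at which the best fraction is at most $2/m$.

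## I. Introduction and Background

Consider a faint, quasi-monochromatic, incoherent scene observed through a known pupil. Tsang, Nair and Lu [1] found that sorting the light into spatial modes before detection attains the QFI for the separation of two point sources. Kerviche, Guha and Ashok [2] treated the hard aperture and a general amplitude spread function (ASF). They closed by proposing to prove that a pre-detection linear mode transformation attains the QFI for any incoherent imaging problem.

For one parameter this is true, as Lupo, Huang and Kok showed [3]. An image, however, has arbitrarily many parameters, and their optimal sorters are incompatible. Gong *et al.* [4] found that at low contrast the QFI of a spatial frequency is proportional to the optical transfer function, while a camera obtains only its square. They gained a factor of five at high frequencies by dividing the pupil into five separately imaged regions. Matlin and Zipp [5] optimized sorters numerically. Warke, Zhang and Lvovsky [6] computed bounds for receivers that detect photons one at a time, and observed a separation from the quantum limit that grows as parameters are added. They also mention parallel work by Deshler, Ashok and Guha, which we have not seen.

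Outside single-aperture imaging, a constant fraction of the QFI matrix is attainable for pure and suitably low-rank states [7]. It is not attainable for general mixed states [8], or for the independent visibilities of a large telescope array [9].

Three questions remain: (a) does the loss of a linear receiver stay bounded as the number of parameters grows, (b) can one receiver serve all scenes and tasks, and (c) how do the answers depend on the aperture? We prove the following.

**1.** For a centrally symmetric convex aperture, one explicit receiver retains a fraction $1/(1920\kappa)$ of the whole QFI matrix at every scene of contrast at most $\kappa$. Half that fraction is retained for even apodizations with convex superlevel sets.

**2.** A sum rule bounds the information in a band of spatial frequencies by the area of the hard aperture that carries them. For every convex hard aperture it gives the best fraction at a uniform scene, up to universal constants.

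**3.** For linear features of the scene, the guarantees hold for the actual mean squared error at every exposure.

**4.** Without a bound on contrast, the proposal of [2] fails by an unbounded factor for every two-dimensional pupil with finite moments.

Our receiver combines the pupil division of [4] with Macbeath regions from convex geometry [10]. The converse results build on the argument of Gill and Massar [8]. The constants are not optimized. Proofs are collected in the Appendix.

## II. Near-Optimal Modes for a Hard Aperture

Let $P\in L^2(\mathbb R^2)$ be a nonzero pupil function with $|P|\le1$, and let $w=|P|^2$. The ASF is the Fourier transform of $P$. A phase plate removes known aberrations, so we take $P=\sqrt w$.

A source at $x$ excites the mode $\psi_x(u)=P(u)e^{-2\pi iu\cdot x}$ in $L^2(\{w>0\})$. A *scene* is a nonnegative measure $f$, with the exposure time included. Its intensity operator is
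$$\rho_f=\int|\psi_x\rangle\langle\psi_x|\,f(dx),\qquad \rho_f(u,v)=P(u)P(v)\hat f(u-v).$$
For the uniform scene $f=1$, the operator $\rho_1$ is multiplication by $w$.

We say that $f$ has *contrast at most $\kappa$* if, for some background level $a>0$,
$$f\ge a\quad\text{and}\quad \rho_f\le\kappa a\rho_1 .$$
This holds whenever $a\le f\le\kappa a$. For a hard aperture, finitely many point sources on a uniform background also have finite contrast.

A *linear receiver* is a family of modes $\phi$ with a measure $\mu$ such that $\int|\phi\rangle\langle\phi|\,d\mu\le I$. Its counts form a Poisson process of intensity $\langle\phi|\rho_f|\phi\rangle\,d\mu$. As with an ideal camera, a continuum of outputs is allowed.

Let $h$ be the derivative of $f$ along a direction in parameter space. We allow any real $h$ for which $\hat h$ is locally square integrable and $\rho_h$ is Hilbert–Schmidt. The Fisher information and the QFI are
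$$F_f(h)=\int\frac{\langle\phi|\rho_h|\phi\rangle^2}{\langle\phi|\rho_f|\phi\rangle}\,d\mu,\qquad Q_f(h)=\sup_Y\big[2\operatorname{tr}(Y\rho_h)-\operatorname{tr}(\rho_fY^2)\big],\tag{1}$$
where $Y$ ranges over Hermitian operators of finite rank. One always has $F_f\le Q_f$ [11]. Define the *efficiency*
$$\eta(f)=\sup_{\text{receivers}}\ \inf_{h:\ 0<Q_f(h)<\infty}\frac{F_f(h)}{Q_f(h)} .$$
An inequality $F_f(h)\ge cQ_f(h)$ for all $h$ gives the matrix inequality $F\ge cQ$ in every parametrization.

Our upper bounds cover all measurements made one photon at a time. Indeed, Fisher information is a supremum over finite groupings of outcomes, and splitting each group into rank-one outcomes cannot lower it. They also cover feedback, since an adaptive receiver has the information of a mixture of fixed receivers.

We have $\operatorname{tr}(\rho_1Y^2)=\frac12\iint|Y(u,v)|^2(w(u)+w(v))\,du\,dv$. Completing the square in (1) therefore gives
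$$Q_1(h)=\int G|\hat h|^2,\qquad G(k)=\int\frac{2w(u)w(u-k)}{w(u)+w(u-k)}\,du.\tag{2}$$
Both quantities in (1) decrease as $\rho_f$ increases. At contrast at most $\kappa$, it follows that
$$\frac{F_1}{\kappa a}\le F_f\le\frac{F_1}{a},\qquad \frac{Q_1}{\kappa a}\le Q_f\le\frac{Q_1}{a}.\tag{3}$$

Now let $P=1_K$, where $K$ is a convex body, and write $|\cdot|$ for area. The passband is $D=K-K$. For $k\in\operatorname{int}D$, put
$$O_k=K\cap(K+k),\qquad \Delta_k=O_k-O_k .$$
Then $G(k)=|O_k|$. A camera has $F_1(h)=\int G^2|\hat h|^2/|K|$, as in [4]. Its share $G/|K|$ of the QFI vanishes at the cutoff. There only the small regions $O_k$ and $O_{-k}$ carry signal, while the whole pupil contributes shot noise.

We would like to image each such pair of regions separately. This is affordable because nearby frequencies use almost the same pair.

**Lemma 1 (Stability of Overlaps).** *Let $k\in\operatorname{int}D$ and $k'-k\in t\Delta_k$, with $0\le t<1$. Then $k'\in\operatorname{int}D$ and*
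$$(1-t)\Delta_k\subset\Delta_{k'}\subset(1+t)\Delta_k .$$

For symmetric $K$, the sets $O_k$ are its Macbeath regions, and this is their known containment property [10].

Let $u_k$ be the centroid of $O_k$. Define sub-pupils and masks by
$$S_k=u_k+\tfrac16\Delta_k,\qquad T_k=1_{S_k}+i\,1_{S_{-k}} .$$
Note that $S_{-k}=S_k-k$ and $\Delta_{-k}=\Delta_k$. The centroid of a planar convex body lies at least a third of the width from each supporting line [12]. Hence $u_k+\frac13\Delta_k\subset O_k$, and
$$u+\tfrac16\Delta_k\subset O_k\quad\text{for every }u\in S_k.\tag{4}$$
The *load* on a pupil point $u$ is
$$L(u)=\int_{\operatorname{int}D}\frac{1_{S_k}(u)}{|\Delta_k|}\,dk .$$
If $L\le\Lambda$ everywhere, we define the *overlap sorter* by
$$\phi_{k,x}(u)=T_k(u)e^{-2\pi iu\cdot x},\qquad d\mu=\frac{dk\,dx}{2\Lambda|\Delta_k|}.\tag{5}$$
It divides the pupil field among the masks and places a camera behind each one. By Plancherel's theorem, $\int|\phi\rangle\langle\phi|\,d\mu$ is multiplication by $L/\Lambda\le1$. So (5) is a linear receiver.

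**Lemma 2 (Information of the Overlap Sorter).** *The receiver (5) satisfies $F_1(h)\ge Q_1(h)/(4320\Lambda)$ for all $h$.*

**Theorem 3 (Symmetric Hard Apertures).** *If $K$ is convex and centrally symmetric, then $L\le4/9$. The overlap sorter with $\Lambda=4/9$, which depends only on $K$, satisfies*
$$F_f(h)\ge\frac{Q_f(h)}{1920\,\kappa}$$
*for every scene of contrast at most $\kappa$ and every $h$.*

For a circular pupil, $G$ is of order $\delta^{3/2}$ at relative distance $\delta$ from the cutoff. At a uniform scene, the sorter thus gains a factor of order $\delta^{-3/2}$ over a camera, at all $\delta$ and all orientations at once. No quantum measurement improves this order.

## III. Pupil Area vs. Information Content

A region of the pupil can serve only a limited band of frequencies efficiently.

**Proposition 4 (Sum Rule).** *Let $P=1_A$, with $A$ compact and not necessarily convex. Let $R$ be a nonempty open subset of $\{G>0\}$. Let $S$ be a measurable set containing $A\cap(A+k)$ for every $k\in R$. Then*
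$$\eta(1)\le|S|/|R| .$$
*More precisely, for each $\eta'>|S|/|R|$ there are finitely many bounded perturbations $h_j$ such that every linear receiver obeys $\sum_jF_1(h_j)<\eta'\sum_jQ_1(h_j)$.*

For convex $K$, the choice $R=\operatorname{int}D$ gives $\eta(1)\le|K|/|D|\le1/4$, by the Brunn–Minkowski inequality. Some constant loss in Theorem 3 is therefore unavoidable.

The loss can be far greater. In a triangle, a corner of area $\delta^2$ must interfere with the whole opposite edge. It then serves a band of frequencies whose area is of order $\delta$.

To quantify this, let $\sigma_K(E)$ be the length of the part of $\partial K$ whose outer normal lies in the set $E$. In the plane, $\sigma_D=\sigma_K+\sigma_{-K}$. Define
$$\alpha(K)=\max\{\alpha:\ \sigma_K\ge\alpha\,\sigma_D\}\in[0,\tfrac12].$$
For a smooth, positively curved rim with radius of curvature $r(\nu)$ at normal $\nu$,
$$\alpha(K)=\min_\nu\frac{r(\nu)}{r(\nu)+r(-\nu)} .$$
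For a polygon the same formula holds with edge lengths in place of radii, omitting terms $0/0$.

**Lemma 5 (Load on a Convex Aperture).** *If $\alpha(K)>0$, then $L\le3\cdot438^2/\alpha(K)$.*

**Theorem 6 (All Convex Hard Apertures).** *For every planar convex body $K$,*
$$4\cdot10^{-10}\,\alpha(K)\le\eta(1)\le\alpha(K).$$
*At a scene of contrast at most $\kappa$, the lower bound is divided by $\kappa$ and the upper bound is multiplied by $\kappa$. When $\alpha(K)>0$, the lower bounds are achieved by the fixed receiver (5).*

Thus a regular polygon with an even number of sides admits a receiver within a constant of the quantum limit at any given contrast. With an odd number of sides, $\eta(f)=0$ at every scene of finite contrast, even for adaptive receivers designed for that scene. The same failure occurs for a half disc.

## IV. Mean Squared Error at Finite Exposure

Fisher information need not describe the error at a finite photon number, a point raised in [2]. For linear features of the scene, our comparison does hold at finite photon number.

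Write $f=f_0+h$, where $f_0$ is a known reference scene and $h\in L^2$ is unknown. We wish to estimate $J=\int\beta h$, where $\beta\in L^2$ is real and
$$V=\int|\hat\beta|^2/G<\infty .$$

**Corollary 7 (Error of a Linear Estimator).** *Suppose a receiver satisfies $F_1\ge cQ_1$ with $c>0$. Then $J$ has an estimator that is affine in the counts and does not depend on $h$, with the following property. At every scene with background $a$ and contrast at most $\kappa$, it is unbiased and*
$$\mathrm{MSE}\le\kappa aV/c .$$
*At the same scene, the quantum Cramér–Rao bound for $J$ is at least $aV$.*

The feature $\beta$ may be chosen after the light has been detected. The error is still within a factor $\kappa/c$ of that of any unbiased quantum measurement designed for that feature alone.

## V. Linear Receivers for an Arbitrary ASF

An apodized pupil can be divided without loss into hard apertures, one for each superlevel set of $w$. Sorting each of them gives the following.

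**Theorem 8 (Symmetric Apodized Pupils).** *Suppose $w$ is even and $\{w>t\}$ is convex for every $t>0$. One linear receiver, depending only on the pupil, satisfies*
$$F_f(h)\ge\frac{Q_f(h)}{3840\,\kappa}$$
*for every scene of contrast at most $\kappa$ and every $h$.*

This covers the Gaussian ASF and every radially decreasing apodization, with arbitrary known aberrations.

The dependence on contrast cannot be removed, even by adapting the receiver to the scene. Bright sources swamp certain modes with shot noise. A suitable arrangement of them turns the estimation of fainter sources into state tomography on the remaining modes.

**Theorem 9 (Unbounded Loss for Every ASF).** *Suppose $\int|u|^jw(u)\,du<\infty$ for all $j$. Let $m\ge2$, $n=m(m+1)/2$ and $a\ge0$. There is a scene $f$ of $m^2$ point sources on the uniform background $a$ with the following property. The QFI matrix $Q$ for the brightnesses of $n$ of the sources is positive definite, and the Fisher matrix $F$ of every linear receiver satisfies*
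$$\frac1n\operatorname{tr}(Q^{-1}F)\le\frac2m .$$
*In particular, $\eta(f)\le2/m$.*

By Cauchy–Schwarz, locally unbiased estimation with a linear receiver then has weighted error $\operatorname{tr}(Q\,\mathrm{Cov})\ge nm/2$. For $a=0$, the one-photon state has full rank on a fixed finite-dimensional space. In that setting, joint measurements on many photons asymptotically attain the Holevo bound, which is at most twice the quantum Cramér–Rao bound [13]. Their weighted error is thus at most $2n$. So joint detection outperforms all linear receivers by a factor of at least $m/4$, even behind an Airy or Gaussian ASF.

We leave open the best constant for the circular pupil and the sharp dependence of $\eta$ on contrast. It would also be useful to know how many masks are needed to approximate (5) over a given band.

## Appendix

**Proof of Lemma 1 (Stability of Overlaps).** Convexity of $K$ gives $O_{(1-s)p+sq}\supset(1-s)O_p+sO_q$ for $p,q\in D$ and $0\le s\le1$. Hence $\Delta_{(1-s)p+sq}\supset(1-s)\Delta_p$.

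Also $k+\Delta_k\subset D$, because $k+z-z'=z-(z'-k)$ for $z,z'\in O_k$. Write $k'=k+td$ with $d\in\Delta_k$, so that $k\pm d\in D$. The claims follow from
$$k'=(1-t)k+t(k+d),\qquad k=\frac{k'+t(k-d)}{1+t}.\qquad\blacksquare$$

**Proof of Lemma 2 (Information of the Overlap Sorter).** Put $\gamma_k(q)=|S_k\cap(S_k+q)|$. The autocorrelation of the mask is
$$c_k(q)=\int\overline{T_k(u)}\,T_k(u-q)\,du=2\gamma_k(q)+i\big[\gamma_k(q-k)-\gamma_k(q+k)\big].$$
By Brunn–Minkowski, $\gamma_k$ is log-concave, so $\gamma_k(q)^2\ge\gamma_k(q-k)\gamma_k(q+k)$. It follows that
$$|c_k(q)|^2\ge\gamma_k(q-k)^2+\gamma_k(q+k)^2 .$$

We have $\|T_k\|^2=|\Delta_k|/18$ and
$$\langle\phi_{k,x}|\rho_h|\phi_{k,x}\rangle=\int\hat h(q)c_k(q)e^{2\pi iq\cdot x}dq .$$
Plancherel's theorem and the symmetry $k\mapsto-k$ give $F_1(h)=\int\Phi|\hat h|^2$, where
$$\Phi(q)=\frac9\Lambda\int\frac{|c_k(q)|^2}{|\Delta_k|^2}\,dk\ge\frac{18}\Lambda\int\frac{\gamma_k(q-k)^2}{|\Delta_k|^2}\,dk .$$

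Fix $q\in\operatorname{int}D$, and let $k\in q+\frac r4\Delta_q$ with $0\le r\le1$. Lemma 1 gives $\Delta_k\supset\frac34\Delta_q$, so $q-k\in\frac r3\Delta_k$. The intersection defining $\gamma_k(q-k)$ then contains a translate of $\frac{1-r}6\Delta_k$. Hence
$$\gamma_k(q-k)\ge(1-r)^2|\Delta_k|/36 .$$
Integrating over the shells of $q+\frac14\Delta_q$ yields
$$\Phi(q)\ge\frac1{72\Lambda}\cdot\frac{|\Delta_q|}{16}\int_0^1(1-r)^4\,2r\,dr=\frac{|\Delta_q|}{17280\,\Lambda}.$$
Finally, $|\Delta_q|\ge4|O_q|=4G(q)$ by Brunn–Minkowski. Comparison with (2) completes the proof. ∎

**Proof of Theorem 3 (Symmetric Hard Apertures).** Take $K=-K$. Then $O_k$ is symmetric about $k/2$, so $u\in S_k$ means $2u-k\in\frac13\Delta_k$. For such $k$, Lemma 1 gives
$$\tfrac23\Delta_k\subset\Delta_{2u}\subset\tfrac43\Delta_k .$$
Hence $k\in2u+\frac12\Delta_{2u}$ and $|\Delta_k|\ge\frac9{16}|\Delta_{2u}|$. Thus $L(u)\le\frac14\cdot\frac{16}9=\frac49$. Now apply Lemma 2 and (3). ∎

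**Proof of Proposition 4 (Sum Rule).** Choose a compact $R'\subset R$ with $|S|<\eta'|R'|$, and let $0<\varepsilon<\operatorname{dist}(R',R^c)$. Let $e$ be smooth, supported in the $\varepsilon$-ball about $0$, with $\|e\|_2=1$.

For $k\in R'$, define a windowed grating by $\hat h_k(q)=e(q-k)$. For these complex perturbations, let $F_1$ and $Q_1$ denote the sums over the real and imaginary parts. Then
$$F_1(h_k)=\int\frac{|\langle\phi|\rho_{h_k}|\phi\rangle|^2}{\|\phi\|^2}\,d\mu,\qquad Q_1(h_k)=\int|e(q-k)|^2G(q)\,dq .$$

In the integral
$$\langle\phi|\rho_{h_k}|\phi\rangle=\iint\overline{\phi(u)}\,e(u-v-k)\,\phi(v)\,du\,dv,$$
a nonzero integrand requires $u,v\in A$ and $u-v\in R$. This forces $u\in S$. So the integral equals $\int\xi_\phi(v+k)\phi(v)\,dv$, where
$$\xi_\phi(z)=\int_S\overline{\phi(u)}\,e(u-z)\,du .$$

The function $\xi_\phi$ is supported in the closed $\varepsilon$-neighborhood $A_\varepsilon$ of $A$. Put $G_\varepsilon(k)=|A\cap(A_\varepsilon-k)|$. By Cauchy–Schwarz,
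$$\frac{|\langle\phi|\rho_{h_k}|\phi\rangle|^2}{G_\varepsilon(k)}\le\int|\xi_\phi(v+k)|^2|\phi(v)|^2\,dv .$$
Integrate over $k$, divide by $\|\phi\|^2$, and use $\int|\phi\rangle\langle\phi|\,d\mu\le I$. For every receiver this gives
$$\int_{R'}\frac{F_1(h_k)}{G_\varepsilon(k)}\,dk\le\int\|\xi_\phi\|^2d\mu\le\int\!\!\int_S|e(u-z)|^2\,du\,dz=|S| .$$

On the other hand, $G$ is continuous and positive on $R'$, and $G_\varepsilon\downarrow G$ as $\varepsilon\to0$. Hence $\int_{R'}Q_1(h_k)/G_\varepsilon(k)\,dk\to|R'|$. Fix $\varepsilon$ so that this integral exceeds $|S|/\eta'$.

The seminorm $\sqrt{F_1}$ is dominated by $\sqrt{Q_1}$, in which $k\mapsto h_k$ is uniformly continuous. Both integrals are therefore approximated by the same finite Riemann sums, uniformly over receivers. The rescaled real and imaginary parts of the sampled gratings are the required $h_j$. ∎

**Proof of Lemma 5 (Load on a Convex Aperture).**

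*Step 1: sub-pupils that meet have comparable shapes.* We show that
$$u\in S_k\cap S_{k'}\quad\Longrightarrow\quad\Delta_{k'}\subset438\,\Delta_k.\tag{6}$$
Put $\lambda=1/6$. Write $k=(1-\delta)k_*$, with $0<\delta\le1$ and $k_*=u_*-v_*\in\partial D$, where $u_*,v_*\in K$. Then $O_k\supset(1-\delta)u_*+\delta K$, so $\Delta_k\supset\delta D$.

Choose a linear functional $y$ with $y(k_*)=1$ and $|y|\le1$ on $D$. The interval $y(K)$ has length one, and $y(k)=1-\delta$. So $y$ is within $\delta$ of $\max_Ky$ on $O_k$, and within $\delta$ of $\min_Ky$ on $O_k-k$. Define $\delta'$, $k'_*$ and $y'$ in the same way for $k'$.

By (4), $u+\lambda\delta'D\subset K$. Since $u\in O_k$, applying $y$ gives $\delta\ge\lambda\delta'$.

Let $v=u-k$ and $v'=u-k'$. Measure height in $K$ by $\tau=y'-\min_Ky'\in[0,1]$. By (4), $v+\lambda\delta D\subset K$. Altogether,
$$\tau(u)\ge1-\delta',\qquad\tau(v')\le\delta',\qquad\lambda^2\delta'\le\tau(v)\le1-\lambda^2\delta' .$$

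Write $\Delta_{k'}\cap\ker y'=[-e,e]$. By (4), the points $u\pm\lambda e$ and $v'\pm\lambda e$ lie in $K$. The length of the chord of $K$ at height $\tau$, in units of $|e|$, is concave and nonnegative on $[0,1]$. It is at least $2\lambda$ at $\tau(u)$ and $\tau(v')$, and hence between them.

If $\tau(v)$ lies below both heights, concavity loses at most the factor $\tau(v)/\tau(v')\ge\lambda^2$. If it lies above both, concavity loses at most the factor $(1-\tau(v))/(1-\tau(u))\ge\lambda^2$. In every case the chord through $v$ has length at least $2\lambda^3$.

One of the points $v\pm\lambda^3e$ therefore lies in $K$. The corresponding point $u\pm\lambda^3e$ lies in $O_k$, so $\lambda^3e\in\Delta_k$.

Now let $z\in\Delta_{k'}$ and put $z_1=y'(z)k'_*$. Since $|y'(z)|\le\delta'$,
$$z_1\in\delta'D\subset\Delta_{k'}\cap\lambda^{-1}\Delta_k .$$
Also $z-z_1\in2\Delta_{k'}\cap\ker y'=[-2e,2e]$. Thus $z\in(\lambda^{-1}+2\lambda^{-3})\Delta_k=438\,\Delta_k$, which proves (6).

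*Step 2: a band needs proportional pupil area.* Let $R\subset\operatorname{int}D$ and $S$ be measurable, with $O_k\subset S$ for all $k\in R$. We show that
$$|S|\ge\tfrac13\alpha(K)|R|.\tag{7}$$
Place the origin at the centroid of $K$. The support functions then satisfy $H_K\ge H_D/3$.

Parametrize $\partial D$ by arc length as $k_*(s)$, with outer normal $\nu(s)$. The boundary of the planar sum $D=K+(-K)$ is obtained by merging the two boundaries in order of their normals, with parallel edges traversed at proportional speeds. So $k_*(s)=u_*(s)-v_*(s)$, where $v_*(s)\in K$ and $u_*(s)$ goes once around $\partial K$ with outer normal $\nu(s)$. Almost everywhere,
$$\dot u_*=\vartheta\,\dot k_*,\qquad \vartheta(s)=\frac{d\sigma_K}{d\sigma_D}(\nu(s))\ge\alpha(K)>0 .$$

Map $k=rk_*(s)$ to $u=ru_*(s)$, for $0\le r<1$. This map is injective, and $u\in O_k$ because $u-k=rv_*(s)\in K$. The area elements are
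$$dk=rH_D(\nu)\,dr\,ds,\qquad du=r\vartheta H_K(\nu)\,dr\,ds .$$
Their ratio is at least $\alpha(K)/3$, which proves (7).

*Step 3: the load.* Fix $u$ and let $R=\{k:u\in S_k\}$. For $k,k'\in R$, (6) gives
$$O_{k'}\subset u+\Delta_{k'}\subset u+438\,\Delta_k .$$
By (7), every $k\in R$ satisfies $438^2|\Delta_k|\ge\alpha(K)|R|/3$. Hence $L(u)=\int_Rdk/|\Delta_k|\le3\cdot438^2/\alpha(K)$. ∎

**Proof of Theorem 6 (All Convex Hard Apertures).** The lower bound follows from Lemmas 2 and 5, since $4320\cdot3\cdot438^2<2.5\cdot10^9$.

For the upper bound, let $\chi$ be a positive continuous function on the unit circle. For a convex body $C$, put
$$C_\delta=\{z:\ z\cdot\nu\le H_C(\nu)-\delta\chi(\nu)\text{ for all }\nu\}.$$
Aleksandrov's variational lemma [12, §7.5] states that
$$|C\setminus C_\delta|=\delta\int\chi\,d\sigma_C+o(\delta)\qquad(\delta\downarrow0).$$

Take $R=\operatorname{int}D\setminus D_\delta$ and $S=K\setminus K_\delta$. If $k\in R$, then for some $\nu$,
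$$k\cdot\nu>H_K(\nu)+H_K(-\nu)-\delta\chi(\nu).$$
Every $u\in O_k$ has $(u-k)\cdot\nu\ge-H_K(-\nu)$. Adding the two inequalities shows that $u\in S$.

Apply Proposition 4 and let $\delta\to0$. This gives $\eta(1)\int\chi\,d\sigma_D\le\int\chi\,d\sigma_K$ for every $\chi$. Hence $\sigma_K\ge\eta(1)\sigma_D$, that is, $\eta(1)\le\alpha(K)$. The statements at contrast $\kappa$ follow from (3). ∎

**Proof of Corollary 7 (Error of a Linear Estimator).** Put
$$d\mu_1=\langle\phi|\rho_1|\phi\rangle\,d\mu,\qquad Uh=\frac{\langle\phi|\rho_h|\phi\rangle}{\langle\phi|\rho_1|\phi\rangle}.$$
Then $\|Uh\|^2_{L^2(\mu_1)}=F_1(h)<\infty$ for $h\in L^2$. By Cauchy–Schwarz and (2),
$$\Big(\int\beta h\Big)^2\le VQ_1(h)\le\frac Vc\,\|Uh\|^2 .$$
The Riesz theorem provides a real $r\in L^2(\mu_1)$ with $\|r\|^2\le V/c$ and $\int r\,Uh\,d\mu_1=\int\beta h$ for all $h$.

Let $N$ be the counting measure of the detections. Define, as a limit in mean square,
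$$\hat J=\int r\,\big(dN-\langle\phi|\rho_{f_0}|\phi\rangle\,d\mu\big).$$
Its mean is $J$. Its variance is $\int r^2\langle\phi|\rho_f|\phi\rangle\,d\mu\le\kappa aV/c$.

The quantum Cramér–Rao bound is $\sup_g(\int\beta g)^2/Q_f(g)$, taken over perturbations $g$. By (2) and (3), it is at least $aV$. ∎

**Proof of Theorem 8 (Symmetric Apodized Pupils).** Each set $\{w>t\}$ of positive area is, up to a null set, a symmetric convex body $K_t$. Let $(\phi,\mu_t)$ be its receiver from Theorem 3. Use the modes $\phi/\sqrt w$ with the measure $d\mu_t\,dt$.

The integral of the corresponding rank-one operators is multiplication by a function bounded by
$$\frac1{w(u)}\int_0^11_{K_t}(u)\,dt=1 .$$
So this is a linear receiver. The factor $1/\sqrt w$ cancels $P$, so the counts in layer $t$ are those of the hard aperture $K_t$. Hence
$$F_1(h)\ge\frac1{1920}\int|\hat h(k)|^2\int_0^1|K_t\cap(K_t+k)|\,dt\,dk .$$
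The inner integral equals $\int\min\{w(u),w(u-k)\}\,du$, which is at least $G(k)/2$. Now apply (2) and (3). ∎

**Proof of Theorem 9 (Unbounded Loss for Every ASF).**

*Step 1: the configuration.* Take affine functions $\ell_1,\dots,\ell_m$ whose zero lines are pairwise nonparallel, with no three concurrent. Let $Z$ be the set of their $m(m-1)/2$ intersection points $z_{bc}$. This is a Chung–Yao interpolation lattice [14].

The polynomial $\prod_{d\ne b,c}\ell_d$ vanishes at every point of $Z$ except $z_{bc}$. By counting dimensions, interpolation on $Z$ by polynomials of degree at most $m-2$ is uniquely solvable. Let $l_z$, $z\in Z$, be the Lagrange basis.

The polynomials of degree at most $m-1$ that vanish on $Z$ therefore form a space of dimension $m$. It contains the polynomials $p_b=\prod_{d\ne b}\ell_d$.

The $n$ products $p_bp_c$, $b\le c$, are linearly independent. Indeed, a linear relation would give
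$$\sum_{b\le c}\frac{A_{bc}}{\ell_b\ell_c}=0 .$$
Multiplying by $\ell_b^2$ and restricting to $\ell_b=0$ gives $A_{bb}=0$. Multiplying next by $\ell_b\ell_c$ and evaluating at $z_{bc}$ gives $A_{bc}=0$.

In particular, the $p_b$ are a basis of that space. We can also choose points $y_1,\dots,y_n$ at which the matrices $(p_b(y_j)p_c(y_j))_{b,c}$ are linearly independent.

*Step 2: shrinking the configuration.* By the moment assumption, $x\mapsto\psi_x$ is smooth in $L^2$. The derivatives $\partial^\gamma\psi_0=(-2\pi iu)^\gamma P$ are linearly independent, because $\{w>0\}$ has positive area.

Let $\Pi_t$ project onto the orthogonal complement of $\{\psi_{tz}:z\in Z\}$. For each $|\gamma|\le m-2$, unique interpolation and Taylor's theorem give weights $c_z$ with
$$t^{-|\gamma|}\sum_zc_z\psi_{tz}\to\partial^\gamma\psi_0\qquad(t\to0).$$
Hence $\Pi_t$ converges in norm to the projection $\Pi_0$ onto the orthogonal complement of these derivatives. Taylor's theorem also gives
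$$t^{1-m}\Big(\psi_{ty}-\sum_zl_z(y)\psi_{tz}\Big)\to\sum_{|\gamma|=m-1}\Big(y^\gamma-\sum_zl_z(y)z^\gamma\Big)\frac{\partial^\gamma\psi_0}{\gamma!}.$$
The $m$ bracketed polynomials on the right form another basis of the span of the $p_b$. So, with $\xi_j=t^{1-m}\psi_{ty_j}$,
$$\Pi_t\xi_j\to\chi_j=\sum_bp_b(y_j)e_b,$$
where the vectors $e_1,\dots,e_m$ are linearly independent. Let $W$ be their span. By Step 1, the operators $|\chi_j\rangle\langle\chi_j|$ are linearly independent, and the $\chi_j$ span $W$.

*Step 3: the limiting model.* Consider $\rho^0=\sum_j\theta_j|\chi_j\rangle\langle\chi_j|$ at $\theta_j=1$. Let $Q^0$ be its QFI matrix, which is positive definite. Let $F^0$ be the Fisher matrix of a given receiver.

For a direction $d\in\mathbb R^n$, put $X_d=\sum_jd_j|\chi_j\rangle\langle\chi_j|$. Let $Y_d$ be the Hermitian operator on $W$ with $2X_d=\rho^0Y_d+Y_d\rho^0$.

As $d$ runs over a $Q^0$-orthonormal basis, the $Y_d$ are orthonormal for the inner product $\operatorname{Re}\operatorname{tr}(\rho^0YY')$. Apply Bessel's inequality to $|\phi_W\rangle\langle\phi_W|$, where $\phi_W$ is the projection of $\phi$ onto $W$:
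$$\sum_d\langle\phi|X_d|\phi\rangle^2\le\|\phi_W\|^2\langle\phi|\rho^0|\phi\rangle .$$
Dividing and integrating gives the Gill–Massar bound
$$\operatorname{tr}\big((Q^0)^{-1}F^0\big)\le\dim W=m.\tag{8}$$

*Step 4: the scene.* Take
$$\rho=a'\rho_1+B\sum_{z\in Z}|\psi_{tz}\rangle\langle\psi_{tz}|+\sum_{j=1}^n\theta_j|\xi_j\rangle\langle\xi_j|$$
at $\theta_j=1$. This scene has $|Z|+n=m^2$ point sources. We compare it with the limiting model, uniformly over receivers and over directions with $\max_j|d_j|\le1$.

For the QFI, insert $Y=\Pi_tY_d\Pi_t$ in (1). The sources in $Z$ drop out. As $t,a'\to0$, we obtain $Q(d)\ge Q^0(d)-o(1)$, uniformly in $B$.

For the Fisher information, put $q_j=|\langle\phi|\xi_j\rangle|^2$ and $q_0=B\sum_z|\langle\phi|\psi_{tz}\rangle|^2$. Dropping the background gives
$$F(d)\le\int\frac{\big(\sum_{j\ge1}d_jq_j\big)^2}{q_0+\sum_{j\ge1}q_j}\,d\mu .$$
Let $E$ project onto the span of all the source modes, so that $\int\|E\phi\|^2d\mu\le m^2$. Fix $\varepsilon>0$. Below, $C_t$ denotes constants independent of the receiver, $B$ and $\varepsilon$.

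If $\|(I-\Pi_t)\phi\|>\varepsilon\|E\phi\|$, then $q_0\ge B\varepsilon^2\|E\phi\|^2/C_t$. The numerator is at most $C_t\|E\phi\|^4$. These modes therefore contribute at most $C_t/(B\varepsilon^2)$.

For the remaining modes, drop $q_0$. The function $(\sum d_jq_j)^2/\sum q_j$ is $3$-Lipschitz in the $\ell^1$ norm on the nonnegative orthant. Replacing $\xi_j$ by $\Pi_t\xi_j$ changes $q_j$ by at most $C_t\varepsilon\|E\phi\|^2$. Replacing $\Pi_t\xi_j$ by $\chi_j$ then changes $q_j$ in $L^1(\mu)$ by at most
$$\|\Pi_t\xi_j-\chi_j\|\,\big(\|\Pi_t\xi_j\|+\|\chi_j\|\big).$$
Consequently
$$F(d)\le F^0(d)+o_{t\to0}(1)+C_t\varepsilon+\frac{C_t}{B\varepsilon^2}.$$

Choose $t$ and $a'$ small, then $\varepsilon$ small, then $B$ large. Since $F^0\le Q^0$, inequality (8) yields
$$\operatorname{tr}(Q^{-1}F)\le m+1=2n/m$$
for every receiver. If $a=0$, take $a'=0$. Otherwise take $a'>0$ and multiply the whole scene by $a/a'$, which leaves $\operatorname{tr}(Q^{-1}F)$ unchanged. ∎

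**Remark 10 (The Two-Source Question of [2]).** Symmetry also decides the other question left open in [2], for bounded one-dimensional pupils. It asks whether the Gram–Schmidt derivative modes keep their small-separation information at every half-separation $\theta$.

Normalize $w$ to have mass one and mean zero. Up to phases, these modes are $p_qP$, where the $p_q$ are the real orthonormal polynomials of $w$. They are complete because the pupil is bounded. Put $a_q(\theta)=\int p_q\,w\,e^{-2\pi iu\theta}du$. The information per photon is
$$4\sum_q(|a_q|')^2\le4\sum_q|a_q'|^2=16\pi^2\int u^2w\,du,$$
and the right side is the constant proposed in [2].

Equality for all $\theta$ forces $a_0$ to have constant phase near $0$. By analyticity $a_0$ is then real, so $w$ is even. Conversely, if $w$ is even, each $a_q$ is real or imaginary, and equality holds (by continuity at the zeros of $a_q$). This converse is due to [15]. So the identity holds exactly when $w$ is symmetric about its centroid.
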